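\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sph}{\mathbb S}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Nearly Antipodal Pair Gives a Short Proof of\\
Attracting Rotations for Directed Consensus on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the consensus iteration in which each agent replaces its unit
vector in $\R^d$ by a normalized weighted sum of the current vectors.
Sidorenko and Thunberg proved that, for open sets of positive weights, this
iteration has attracting rotating motions when $d=2$, $n\ge3$, and when
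$d=3$, $n\ge6$, where $n$ is the number of agents. Their proof for $d=3$
decomposes a $12\times12$ Jacobian and certifies its stability by interval
arithmetic.

We give a short proof of the full theorem that can be checked by hand.
It uses a different construction on the sphere, in which one node of a
directed cycle is replaced by two slow, nearly antipodal agents. Their sum
is always perpendicular to their difference, and this makes the linearized
equations for the heights of the other agents triangular. What remains, for
all $n\ge6$ at once, is the stability of one quintic with integer
coefficients.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a consensus problem on the sphere, each agent holds a direction and moves
it toward the directions of its neighbors. A basic question is whether the
agents come to agree from almost every initial configuration.

This paper concerns the iteration of~\cite{TS},
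\begin{equation}\label{eq:update}
x_i(k+1)=\frac{\sum_{j}a_{ij}x_j(k)}{\norm{\sum_{j}a_{ij}x_j(k)}},
\qquad x_i(k)\in\Sph^{d-1}\subset\R^d,
\end{equation}
for $n$ agents. The weight matrix $A=[a_{ij}]$ is nonnegative and satisfies
\begin{equation}\label{eq:dom}
a_{ii}>\sqrt2\sum_{j\ne i}a_{ij}\qquad\text{for all }i,
\end{equation}
so no denominator vanishes.

For symmetric weights on a connected graph and $d\ge3$, almost-global
consensus holds in continuous time~\cite{MTG}, and all non-consensus fixed
points of~\eqref{eq:update} are unstable~\cite{TS}. Non-symmetric weights
also allow rigidly rotating configurations. In continuous time, such
motions were described on spheres in~\cite{CLP}, and their stability on the
circle was studied in~\cite{RA,SWD}.

The main result of Sidorenko and Thunberg~\cite[Theorem~3]{ST} is that
rotating motions of~\eqref{eq:update} can attract, for an open set of
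weights, on both $\Sph^1$ and $\Sph^2$. The difficulty lies in $\Sph^2$.
There they put four agents on two latitude circles and two at the poles,
with seven weight parameters. They split the Jacobian into blocks of sizes
$2,2,4,4$, remove the rotation eigenvalues, and certify the Schur--Cohn
conditions, including those of a complex cubic, by interval arithmetic.
A further construction treats $n>6$.

Our aim is a simpler proof of the same theorem. It rests on three points.
\begin{itemize}
\item The sum and the difference of two unit vectors are orthogonal. Two
agents therefore define a frame, which removes the rotational symmetry
before anything is linearized. See Section~\ref{sec:shape}.
\item If these two agents are slow and nearly antipodal, their sum acts as
a single node that is confined to the equatorial plane. A directed cycle
through this node passes longitudes around the loop, but not heights.
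See Sections~\ref{sec:construction} and~\ref{sec:limit}.
\item The heights then give a triangular matrix, and the longitudes give
one real quintic, independent of $n$. Its stability follows from three
values of a quadratic. See Section~\ref{sec:verification}.
\end{itemize}
The circle example is taken from~\cite{ST}. So is the passage from linear
stability to attraction, which is a standard argument for relative
equilibria (see~\cite{Krupa}). We include short proofs of both. Polar agents
also occur in~\cite{ST}, where they are exactly antipodal and set the
latitudes of the others. Here the small nonzero sum of the pair drives the
rotation.

\section{Attracting rotations for directed weights}\label{sec:rotations}

A configuration is a matrix $X\in\R^{n\times d}$ with unit rows $x_i^\top$.
Write~\eqref{eq:update} as $X(k+1)=F_A(X(k))$, and note that
$F_A(XQ^\top)=F_A(X)Q^\top$ for $Q\in\SO(d)$. Matrices carry the Frobenius
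norm.

We use the terminology of~\cite{ST}. A \emph{relative equilibrium} with
rotation $R\in\SO(d)$ is a solution of $F_A(X_\star)=X_\star R^\top$. It is
\emph{locally asymptotically stable modulo common rotations} if its orbit
$\mathcal O=\{X_\star Q^\top:Q\in\SO(d)\}$ is Lyapunov stable and attracts
a neighborhood of itself. It has \emph{asymptotic phase} if every
trajectory $X(k)$ starting near $\mathcal O$ satisfies
$\norm{X(k)-X_\star(R^k)^\top Q_\infty^\top}\to0$ for some
$Q_\infty\in\SO(d)$.

\begin{theorem}[Sidorenko and Thunberg~\cite{ST}]\label{thm:main}
Let $d=2$ and $n\ge3$, or let $d=3$ and $n\ge6$. There is a nonempty open
subset of $\R^{n\times n}$, consisting of matrices with positive entries
that satisfy~\eqref{eq:dom}, on which the following hold.
\begin{itemize}
\item[(i)] $F_A$ has a relative equilibrium $X_\star$ of rank $d$ with
rotation $R\ne I_d$.
\item[(ii)] $X_\star$ is locally asymptotically stable modulo common
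rotations and has asymptotic phase.
\item[(iii)] The trajectories starting in an open neighborhood of its orbit
approach neither the consensus set nor any fixed configuration.
\end{itemize}
In particular, these sets of weights and of initial configurations have
positive measure.
\end{theorem}

We first reduce the theorem to finding one linearly stable example for each
pair $(d,n)$, and then give the examples.

\subsection{Shape and orientation}\label{sec:shape}

Attach a frame $U(X)\in\SO(d)$ to a configuration as follows. For $d=2$,
its first column is $x_n$. For $d=3$, single out two agents $N$ and $S$,
restrict to the open set where $x_N\ne\pm x_S$, and take the orthonormal
vectors
\begin{equation}\label{eq:frame}
\frac{x_N+x_S}{\norm{x_N+x_S}},\qquad
\frac{x_N-x_S}{\norm{x_N-x_S}}
\end{equation}
as the first and third columns. In both cases $U$ is smooth and
$U(XQ^\top)=QU(X)$. Hence the \emph{shape} $XU(X)$ is unchanged by common
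rotations and lies in the manifold $\Sigma=\{Z:U(Z)=I_d\}$. For
$Z\in\Sigma$ such that $F_A(Z)$ has a frame, put
\begin{equation}\label{eq:shape}
R_A(Z)=U(F_A(Z)),\qquad g_A(Z)=F_A(Z)R_A(Z)\in\Sigma .
\end{equation}
Thus $F_A(Z)=g_A(Z)R_A(Z)^\top$, and a fixed point $Z$ of the shape map
$g_A$ is a relative equilibrium with rotation $R_A(Z)$.

\begin{proposition}\label{prop:criterion}
Let $A_0$ be nonnegative and satisfy~\eqref{eq:dom}. Suppose $g_{A_0}$ has
a fixed point $Z_0$ of rank $d$ such that $R_{A_0}(Z_0)\ne I_d$ and all
eigenvalues of $Dg_{A_0}(Z_0)$ have modulus less than one. Then the
conclusion of Theorem~\ref{thm:main} holds for this $d$ and $n$.
\end{proposition}

The proof is in Appendix~\ref{app:criterion}. The graph of $A_0$ need not
be strongly connected.

\subsection{Polygons on the circle ($d=2$, $n\ge3$)}\label{sec:circle}

Following~\cite{ST}, take $A_0=\frac32I_n+C$, where $C$ is the cyclic
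shift; this matrix satisfies~\eqref{eq:dom}. In angles, with indices modulo
$n$, the update is
\[
\theta_j\mapsto\theta_j+\varphi(\theta_{j+1}-\theta_j),\qquad
\varphi(t)=\arg\bigl(\tfrac32+\mathrm e^{\ii t}\bigr).
\]
Let $q=2\pi/n$. The polygon $\theta_j=jq$ has rank two and turns by
$\varphi(q)\in(0,\pi)$ at each step. The Jacobian there is $(1-b)I_n+bC$,
where
\[
b=\varphi'(q)=\frac{4+6\cos q}{13+12\cos q}\in(0,1)
\]
because $\cos q\ge-\frac12$. Passing to shapes divides out the eigenvector
$(1,\ldots,1)^\top$. The remaining eigenvalues
$1-b+b\,\mathrm e^{\ii\ell q}$, $1\le\ell<n$, are interior points of chords
of the unit circle. Proposition~\ref{prop:criterion} now gives
Theorem~\ref{thm:main} for $d=2$.

\subsection{A cycle through a nearly antipodal pair ($d=3$, $n\ge6$)}
\label{sec:sphere}

\subsubsection{Construction}\label{sec:construction}

Label the agents $N,S,1,\ldots,m$, where $m=n-2\ge4$, and let $\eps>0$ be
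small. Introduce the auxiliary vector $x_0=(x_N+x_S)/(2\eps)$ and the inputs
\begin{equation}\label{eq:inputs}
f_1=\frac{\sqrt{10}}3x_0,\quad
f_2=\frac{\sqrt5}2x_1,\quad
f_3=\frac{\sqrt{10}}3x_2,\quad
f_4=\frac{\sqrt2}5x_2+\frac{2\sqrt5}5x_3,
\end{equation}
with $f_j=f_1$ for $5\le j\le m$. Let $A_\eps$ be the matrix for which the
numerators in~\eqref{eq:update} are
\begin{equation}\label{eq:weights}
x_N+\eps^3x_4,\qquad x_S+\eps^3x_4,\qquad
x_j+\eps^2f_j\quad(1\le j\le m).
\end{equation}
It is nonnegative and tends to $I_n$ as $\eps\to0$, so it
satisfies~\eqref{eq:dom} for small $\eps$. Information travels around the
cycle $\{N,S\}\to1\to2\to3\to4\to\{N,S\}$, with one shortcut $2\to4$.
Agents $5,\ldots,m$ influence no other agent.

On $\Sigma$ we have, for some $\rho\in(0,1/\eps)$,
\begin{equation}\label{eq:slice}
x_0=\rho e_1,\qquad
x_{N,S}=\eps\rho\,e_1\pm\sqrt{1-\eps^2\rho^2}\;e_3 ,
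\end{equation}
where $e_1,e_2,e_3$ is the standard basis. A shape is therefore described
by $\xi=(\rho,x_1,\ldots,x_m)$. As local coordinates for $x_j$ we use its
longitude $\theta_j$ and its height $h_j=e_3^\top x_j$.

Identify the horizontal plane with $\C$, so that $e_1=1$ and $e_2=\ii$.
The reference shape $\xi_\star$ has $\rho=1$ and
\begin{equation}\label{eq:reference}
x_1=\frac{1-3\ii}{\sqrt{10}},\qquad
x_2=\frac{-1-\ii}{\sqrt2},\qquad
x_3=\frac{-2+\ii}{\sqrt5},\qquad
x_4=\ii,
\end{equation}
with $x_j=x_1$ for $j\ge5$.

\subsubsection{The shape map for small $\eps$}\label{sec:limit}

Below, $O(\eps^r)$ stands for $\eps^r$ times a function of $(\xi,\eps)$
that is real analytic near $(\xi_\star,0)$. In particular, such remainders
may be differentiated with respect to $\xi$.

\begin{proposition}\label{prop:limit}
Put $\Omega=e_2^\top x_4/\rho$, and let $V$ be the vector field
\begin{equation}\label{eq:V}
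\dot\rho=e_1^\top x_4,\qquad
\dot x_j=f_j-(x_j^\top f_j)x_j-\Omega\,e_3\times x_j\quad(1\le j\le m),
\end{equation}
where $x_0=\rho e_1$ in~\eqref{eq:inputs}. Then, in local coordinates and
for $v\in\R^3$,
\begin{equation}\label{eq:euler}
g_{A_\eps}(\xi)=\xi+\eps^2V(\xi)+O(\eps^3),\qquad
R_{A_\eps}(\xi)v=v+\eps^2\Omega\,e_3\times v+O(\eps^3).
\end{equation}
\end{proposition}

\noindent\textbf{Proof.}
Mark the states after one step by a superscript $+$. By~\eqref{eq:weights}
and~\eqref{eq:slice}, they are analytic in $(\xi,\eps)$ near
$(\xi_\star,0)$. For a unit vector $x$, the normalization of $x+tv$ is
$x+t(v-(x^\top v)x)$ up to terms of order $t^2$. Since
$x_{N,S}=\pm e_3+O(\eps)$, this gives
\[
x_j^+=x_j+\eps^2\bigl(f_j-(x_j^\top f_j)x_j\bigr)+O(\eps^4),\qquad
x_{N,S}^+=x_{N,S}+\eps^3\Pi x_4+O(\eps^4),
\]
where $\Pi$ is the orthogonal projection onto the horizontal plane. Adding
and subtracting the equations for $N$ and $S$,
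\[
\frac{x_N^++x_S^+}{2\eps}=\rho e_1+\eps^2\Pi x_4+O(\eps^3),\qquad
\frac{x_N^+-x_S^+}2=\sqrt{1-\eps^2\rho^2}\;e_3+O(\eps^4).
\]
The norm of the first vector is the new value of $\rho$, and it equals
$\rho+\eps^2e_1^\top x_4+O(\eps^3)$. By~\eqref{eq:frame}, the first and
third columns of $R_{A_\eps}(\xi)$ are $e_1+\eps^2\Omega e_2+O(\eps^3)$ and
$e_3+O(\eps^4)$. The second is then $e_2-\eps^2\Omega e_1+O(\eps^3)$, which
proves the formula for $R_{A_\eps}$. The other components of the new shape
are $R_{A_\eps}(\xi)^\top x_j^+=x_j^+-\eps^2\Omega\,e_3\times x_j+O(\eps^3)$,
which proves the formula for $g_{A_\eps}$.\hfill$\square$

\subsubsection{Verification of stability}\label{sec:verification}

\begin{proposition}\label{prop:stable}
We have $V(\xi_\star)=0$, and every eigenvalue of $DV(\xi_\star)$ has
negative real part.
\end{proposition}

\noindent\textbf{Proof.}
At $\xi_\star$, dividing~\eqref{eq:inputs} term by term by the complex
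numbers~\eqref{eq:reference} gives
\begin{equation}\label{eq:ratios}
\frac{f_1}{x_1}=\frac13+\ii,\qquad
\frac{f_2}{x_2}=\frac12+\ii,\qquad
\frac{f_3}{x_3}=\frac13+\ii,\qquad
\frac{f_4}{x_4}=\frac{-1+\ii}5+\frac{2+4\ii}5=\frac15+\ii .
\end{equation}
So $f_j=(\lambda_j+\ii)x_j$ with $\lambda_j>0$ for every $j$, and the
tangential part of $f_j$ is $\ii x_j=e_3\times x_j$. Also $\Omega=1$ and
$e_1^\top x_4=0$. Hence $V(\xi_\star)=0$.

\medskip\noindent\emph{Heights.}
By~\eqref{eq:V}, $\dot h_j=e_3^\top f_j-(x_j^\top f_j)h_j$. Because $x_0$
is horizontal, $e_3^\top f_j$ is a fixed linear combination of
$h_1,\ldots,h_{j-1}$. The linearized height equations thus involve only the
heights, and their matrix is triangular with diagonal entries
$-\lambda_j<0$. The other eigenvalues of $DV(\xi_\star)$ are those of the
system restricted to $h_1=\cdots=h_m=0$.

\medskip\noindent\emph{Longitudes.}
The restricted system is
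\[
\dot\rho=\cos\theta_4,\qquad
\dot\theta_j=\operatorname{Im}\frac{f_j}{x_j}-\frac{\sin\theta_4}\rho,
\qquad x_0=\rho,\quad x_j=\mathrm e^{\ii\theta_j}.
\]
Linearize at $\xi_\star$, where $\theta_4=\pi/2$. The term
$-\sin\theta_4/\rho$ contributes $\delta\rho$. A term $c$
of~\eqref{eq:ratios} that comes from $x_\ell$ contributes
$(\operatorname{Re}c)(\delta\theta_\ell-\delta\theta_j)$ if $\ell\ge1$, and
$(\operatorname{Im}c)\,\delta\rho-(\operatorname{Re}c)\,\delta\theta_j$ if
$\ell=0$. For $j\ge5$, the variable $\delta\theta_j$ occurs only in its own
equation and gives the eigenvalue $-\frac13$. The variables
$(\delta\rho,\delta\theta_1,\ldots,\delta\theta_4)$ have the matrix
\[
K=\begin{bmatrix}
0&0&0&0&-1\\
2&-1/3&0&0&0\\
1&1/2&-1/2&0&0\\
1&0&1/3&-1/3&0\\
1&0&-1/5&2/5&-1/5
\end{bmatrix}.
\]
To find its characteristic polynomial, set the last four entries of
$(sI-K)(1,u_1,\ldots,u_4)^\top$ to zero. With
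$D(s)=(3s+1)^2(2s+1)(5s+1)$, forward substitution gives
\begin{gather*}
u_1=\frac6{3s+1},\qquad u_2=\frac{2+u_1}{2s+1},\qquad
u_3=\frac{3+u_2}{3s+1},\\
u_4=\frac{5-u_2+2u_3}{5s+1}=\frac{90s^3+123s^2+52s+19}{D(s)}.
\end{gather*}
The lower right $4\times4$ block of $sI-K$ has determinant $D(s)/90$ and
Schur complement $s+u_4$. Therefore
\begin{equation}\label{eq:quintic}
p(s):=90\det(sI-K)=90s^5+123s^4+151s^3+136s^2+53s+19 .
\end{equation}

\medskip\noindent\emph{Roots of the quintic.}
We use the classical Hermite--Biehler interlacing
argument~\cite[Chapter~XV]{Gantmacher}. For real $y$,
\[
p(\ii y)=\bigl(123y^4-136y^2+19\bigr)+\ii y\,(2y^2-1)(45y^2-53).
\]
At $y^2=0,\frac12,1$, the real part equals $19,-\frac{73}4,6$. As a
quadratic in $y^2$, it thus has one zero in $(0,\frac12)$ and one in
$(\frac12,1)$. The imaginary part vanishes at
$y^2=0,\frac12,\frac{53}{45}$. So, as $y$ increases from $0$ to $\infty$,
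the point $p(\ii y)$ starts at $19$, avoids the origin, and visits the
quadrants I, II, III, IV, I in this order. Its argument tends to $5\pi/2$.
By conjugation, the argument gains $5\pi$ along the whole imaginary axis.
Each root in the left half-plane contributes $\pi$ to this gain, and each
root in the right half-plane contributes $-\pi$. Hence all five roots have
negative real part.\hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main} for $d=3$.}
By Proposition~\ref{prop:limit}, $g_{A_\eps}(\xi)=\xi+\eps^2W(\xi,\eps)$,
where $W$ is analytic and $W(\cdot,0)=V$. By Proposition~\ref{prop:stable}
and the implicit function theorem, $W(\cdot,\eps)$ has a zero $\xi_\eps$
that tends to $\xi_\star$ as $\eps\to0$. This is a fixed point of
$g_{A_\eps}$. The eigenvalues of $Dg_{A_\eps}(\xi_\eps)$ are $1+\eps^2\mu$,
where the eigenvalues $\mu$ of $D_\xi W(\xi_\eps,\eps)$ tend to those of
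$DV(\xi_\star)$. For small $\eps>0$, therefore,
\[
|1+\eps^2\mu|^2=1+2\eps^2\operatorname{Re}\mu+\eps^4|\mu|^2<1 .
\]
The fixed point has rank three, since $x_N$ and $x_S$ span the
$e_1e_3$-plane and $x_4$ is close to $e_2$. Its rotation differs from $I_3$
by~\eqref{eq:euler}, since $\Omega$ is close to $1$. Fix such an $\eps$ and
apply Proposition~\ref{prop:criterion} with reference matrix
$A_\eps$.\hfill$\square$

\begin{remark}
Since $A_\eps\to I_n$, the proof shows that the case $d=3$ of
Theorem~\ref{thm:main} remains true when $\sqrt2$ in~\eqref{eq:dom} is
replaced by any larger constant.
\end{remark}

\begin{remark}
The shortcut $2\to4$ serves to stabilize the longitudes. The pure cycle
with $f_4=\frac{\sqrt5}2x_3$ has the same equilibrium and stable heights.
Its quintic, however, is $36s^5+60s^4+73s^3+70s^2+38s+13$, for which the
interlacing fails.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

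We have proved the theorem of Sidorenko and Thunberg on attracting
rotations, for its whole range of $d$ and $n$, without computer assistance.
On the sphere, a nearly antipodal pair interrupts the feedback of heights
around a directed cycle, and stability reduces to the
quintic~\eqref{eq:quintic}.

The argument applies to all sufficiently small $\eps$ and does not supply a
numerical threshold; explicit numerical examples are given in~\cite{ST}.
One pair controls only one direction normal to the plane of rotation, so
the question raised there for $d>3$ is not settled by this construction.

\appendix
\section{Proof of Proposition~\ref{prop:criterion}}\label{app:criterion}

The argument follows~\cite[Appendix~B.5]{ST}, with the explicit frame $U$
in place of the slice theorem.

\medskip\noindent\emph{Nearby weights.}
The maps $g_A(Z)$ and $R_A(Z)$ are smooth near
$(A_0,Z_0)\in\R^{n\times n}\times\Sigma$, and $Dg_{A_0}(Z_0)-I$ is
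invertible. By the implicit function theorem, $Z_0$ continues smoothly to a
fixed point $X_\star$ of $g_A$ for $A$ in an open neighborhood of $A_0$.
Shrink this neighborhood so that~\eqref{eq:dom} holds, $X_\star$ has rank
$d$, $R=R_A(X_\star)\ne I_d$, and $Dg_A(X_\star)$ has spectral radius less
than one. Since $A_0$ is nonnegative, the matrices with positive entries in
this neighborhood form a nonempty open set. Fix $A$ in that set. Then (i)
holds.

\medskip\noindent\emph{Stability and phase.}
In a chart and a suitable norm, $g_A$ is a contraction of every small ball
centered at $X_\star$. By~\eqref{eq:shape} and equivariance, a trajectory
whose initial shape lies in such a ball is $X(k)=Z_kU_k^\top$, where
\[
Z_{k+1}=g_A(Z_k),\qquad U_{k+1}=U_kR_A(Z_k).
\]
Its shapes $Z_k$ stay in the ball and converge to $X_\star$ geometrically.
The shape is a continuous, rotation-invariant function of the
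configuration, so the initial shape is close to $X_\star$ whenever $X(0)$
is close to $\mathcal O$. Conversely, the distance from $X(k)$ to
$\mathcal O$ is at most $\norm{Z_k-X_\star}$. Hence $\mathcal O$ is stable
and attracting.

The rotations $Q_k=U_kR^{-k}$ satisfy
$\norm{Q_{k+1}-Q_k}=\norm{R_A(Z_k)-R}$, which is summable. They therefore
converge to some $Q_\infty\in\SO(d)$. Since $X(k)=Z_k(R^k)^\top Q_k^\top$,
we obtain $\norm{X(k)-X_\star(R^k)^\top Q_\infty^\top}\to0$. This
proves~(ii).

\medskip\noindent\emph{Nonconvergence.}
The compact set $\mathcal O$ consists of matrices of rank $d\ge2$. It thus
has positive distance from the consensus set, which is compact and consists
of matrices of rank one. Finally,
\[
\norm{X(k+1)-X(k)}=\norm{F_A(Z_k)-Z_k}\longrightarrow
\norm{X_\star(R^\top-I_d)}>0,
\]
because $X_\star$ has rank $d$ and $R\ne I_d$. So $X(k)$ has no limit, and
(iii) follows.\hfill$\square$

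\end{document}
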